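# Vote or send the data: sharp subsample sizes for divide-and-conquer recovery of sparse Gaussian precision matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

The edges of a large Gaussian graphical model can be selected by splitting the sample, reducing each part to a sparse graph, and letting the parts vote. We determine how small the parts can be, for this method and for any other that passes on the same number of bits.

Consider $p$ variables, $k$ subsamples of size $m$, degree at most $\kappa$, and non-zero partial correlations of size at least $\delta$. We assume that $\kappa\delta\to0$ and that $1/\delta$ is at most polynomial in $p$. The total budget $B$ is large compared with $k+p\kappa\log p$, polynomially smaller than $p^2$, and $o\{p/(\delta^2\log p)\}$. The last quantity is, up to logarithms, the cost of sending the data. In this range we find the smallest $m$, with its exact leading constant, at which prescribed polynomially small false positive and false negative rates are attainable. When $k\to\infty$ it is asymptotic to
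$$2\delta^{-2}\{\log^{1/2}(kp^2/B)-\log^{1/2}k\}^2 .$$
Voting attains this threshold, and below it no interactive method beats guessing in the worst case. For fixed $k$ we find both the one-round and the interactive threshold. The lower bounds follow from a finite sample information inequality that covers $p\gg km$.

## 1 Introduction

A network on $p$ variables has about $p^2/2$ candidate edges, so a useful estimate needs a very small false positive rate. Kashlak (2019) proposed reaching such rates by subsampling. The $n$ observations are divided into $k$ groups, a thresholded precision estimator with false positive rate $\alpha$ is computed on each, and an entry is kept if it appears $d$ times. The false positive rate should then be of order $\alpha^d$. In his simulations, two groups extend the usable range from about $p^{-1}$ to about $p^{-2}$.

The cost in true positives was left open. How small may the groups be, and would a better summary or a better rule of combination allow smaller ones? The summaries must be limited in some way, since otherwise each group could pass on its data. A thresholded estimator has about $\alpha p^2$ entries, so we compare it with all methods that pass on about that many bits per group. These methods may use any encoding, any amount of computation and any number of rounds.

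For Gaussian data with $\kappa\delta\to0$, and budgets in the range described in the abstract, we obtain exact leading constants. With many subsamples, voting is optimal until the budget is nearly enough to send the data. Each subsample must then hold a fixed fraction of the observations needed by an undivided analysis. With a fixed number of subsamples, splitting loses nothing to first order precisely when $\alpha^k$ is at least the target false positive rate on the logarithmic scale. For $\alpha\approx p^{-1}$ and a target of $p^{-2}$, two subsamples are therefore the most that can be used without loss.

Voting over subsamples is used in stability selection (Meinshausen & Bühlmann, 2010) and in split-and-conquer regression (Chen & Xie, 2014). Debiased estimators are combined across machines by Arroyo & Hou (2016) and Battey et al. (2018). Amiraz et al. (2022) analyse voting for sparse normal means, including signals that an individual machine rarely detects. Our voting scheme uses the same effect. Sharp constants for undivided selection of normal means are given by Butucea et al. (2018).

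The closest lower bound is that of Dagan & Shamir (2018), which builds on Shamir (2014) and Braverman et al. (2016). They show that finding one correlated pair takes about $p^2/(m\delta^2)$ bits when $\delta$ is polynomially small and $m$ is polynomially large in $p$. Such a bound cannot hold when $m$ is much smaller than $p$, because about $p/\delta^2$ bits then carry the data. Hadar et al. (2019) and Tan & Han (2026) treat the different problem in which the variables are divided among machines. To our knowledge, neither the order of the communication cost for $m\ll p$ nor the sharp subsample size was known.

When $m\ll p$, the sample correlations are far from independent, since $mp$ numbers determine all of them. Our argument has two steps. A transport inequality couples the data with a copy that is independent of the messages. A matrix concentration bound then shows that all the likelihood ratios together change little under this coupling. The resulting bound is a sum of two main terms, one for sending data and one for voting.

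## 2 Methodology

### 2.1 Notation

We observe $n=km$ independent $N(0,\Omega^{-1})$ vectors in $\mathbb R^p$. Machine $l$ holds $m$ of them, as the rows of a matrix $X^{(l)}$. For a pair $e=\{i,j\}$, the partial correlation is $\rho_e=-\Omega_{ij}/(\Omega_{ii}\Omega_{jj})^{1/2}$, and the edge set is $E=\{e:\rho_e\ne0\}$.

The class $\mathcal U(\kappa,\delta)$, with $\kappa\ge1$, consists of all positive definite $\Omega$ whose graph has degree at most $\kappa$ and for which $|\rho_e|\ge\delta$ on $E$. There is no condition on the eigenvalues.

In a *protocol*, the machines write bits on a common board. The bits written so far determine who writes next, or that the protocol stops. Each bit may depend on the board and on the writer's data. Private randomness and a public random seed are allowed. The *transcript* $\Pi$ is the final board together with the seed, and the estimate $\hat E$ is a function of $\Pi$. A protocol has *one round* if each machine writes a single message without reading the others.

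The error rates are
$$
\mathrm{FPR}(\Omega)=\frac{\mathbb E|\hat E\setminus E|}{\binom p2-|E|},\qquad
\mathrm{FNR}(\Omega)=\frac{\mathbb E|E\setminus\hat E|}{|E|},
$$
with $0/0=0$. Fix $u,v>0$. A protocol *succeeds with budget $B$* if, for every $\Omega\in\mathcal U(\kappa,\delta)$, it writes at most $B$ bits in expectation and
$$\mathrm{FPR}(\Omega)\le p^{-u},\qquad \mathrm{FNR}(\Omega)\le p^{-v}.$$

Let $P_0$ be the law of the data when $\Omega=I_p$. Let $P_e$ be the law under which the two variables in $e$ have correlation $\delta$, all other correlations are zero, and all variances are one. Both models belong to $\mathcal U(1,\delta)$. We write $\operatorname{ave}_e$ for the average over all pairs and $|\cdot|$ for the Euclidean norm of a vector. Logarithms are natural.

### 2.2 Initial Estimator

Each machine uses the pairwise regression estimator of Ren et al. (2015). As in Misra et al. (2020), we use best subset regression to avoid eigenvalue conditions.

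For $e=\{i,j\}$, regress each of columns $i$ and $j$ of $X^{(l)}$ by least squares on its best set of at most $2\kappa$ columns outside $e$. Let $\hat\rho^{(l)}_e$ be the cosine of the angle between the two residual vectors. We measure these statistics in units of
$$\sigma=(2\log p/m)^{1/2}.$$

### 2.3 Subsampling

Given $\lambda>0$, say that machine $l$ *flags* $e$ if $|\hat\rho_e^{(l)}|\ge\lambda\sigma$. Transmitted values are rounded to multiples of $1/m$. The first algorithm uses the combination rule of Kashlak (2019).

**Algorithm 1** (voting, with an integer $d$).
1. Each machine in turn lists its flagged pairs, omitting those already listed $d$ times.
2. Return the pairs listed $d$ times.

**Algorithm 2** (two rounds).
1. Each machine lists its flagged pairs.
2. Each machine writes $\hat\rho^{(l)}_e$ for every pair listed by any machine.
3. Return the listed pairs whose average value has modulus at least $\lambda\sigma$.

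**Algorithm 3** (one round, with a constant $u'$).
1. Each machine lists its flagged pairs together with their values.
2. Return the pairs whose reported values have sum of squares at least $u'\sigma^2$.

### 2.4 Theoretical Guarantees

The first result holds for every sample size and dimension.

**Theorem 1** (Information in a transcript). *Let $p\ge2$, $0<\delta\le1/2$ and $0<\varepsilon<1$. Put*
$$
s=\log(k/\varepsilon),\qquad
\Lambda=(1-\delta^2)^{-m/2}\exp\{\delta(2ms)^{1/2}+\delta s\},
$$
$$
t=s+\log\{\Lambda(p+m)\},\qquad w=\delta^2(m+t).
$$
*Suppose that a protocol writes at most $B$ bits in expectation under $P_0$. Let $\mathrm{TV}_e$ be the total variation distance between the laws of $\Pi$ under $P_0$ and $P_e$. Then*
$$
\operatorname{ave}_e\mathrm{TV}_e^2\le
1000\left\{\varepsilon+(1+w)\frac{\delta^2B}{p}+wt\,\frac{\Lambda B}{p^2}\right\}. \tag{1}
$$

**Remark 1.** The second term in (1) becomes appreciable when $B$ is about $p/\delta^2$, the size of a sufficient data set. The third becomes appreciable when the machines can list about a fraction $1/\Lambda$ of all pairs. The factor $\Lambda$ can be a power of $p$. The sharp thresholds below depend on its multiplying only the third term.

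For the remaining results, $k,m,\kappa,\delta$ and $B$ depend on $p\to\infty$. We assume
$$
\kappa\delta\to0,\qquad \log(1/\delta)=O(\log p), \tag{2}
$$
$$
k+p\kappa\log p=o(B),\qquad B=o\!\left(\frac{p}{\delta^2\log p}\right),\qquad
\limsup\frac{\log B}{\log p}<2. \tag{3}
$$
Set $\alpha=B/(kp^2)$. Up to a logarithmic factor, this is the false positive rate that each machine can afford to report. Define
$$
m_0=\frac2{\delta^2}\left\{\log^{1/2}(1/\alpha)-\log^{1/2}k\right\}^2,
$$
$$
m_*=\frac2{\delta^2}\left[\max\left\{\log^{1/2}(1/\alpha)-\log^{1/2}k,\ \Big(\frac{u\log p}{k}\Big)^{1/2}\right\}+\Big(\frac{v\log p}{k}\Big)^{1/2}\right]^2 .
$$

**Theorem 2** (Smallest subsample size). *Assume (2) and (3), and fix $u,v>0$ and $0<\eta<1$.*

*(a) If $m\ge(1+\eta)m_*$, then for all large $p$ some protocol succeeds with budget $B$. One may use Algorithm 1 with bounded $d$ if $k\to\infty$, and Algorithm 2 if $k$ is fixed, after discarding surplus observations.*

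*(b) If $m\le(1-\eta)m_*$, then for all large $p$ no protocol succeeds with budget $B$.*

*(c) If $m\le(1-\eta)m_0$, then every protocol that writes at most $B$ bits in expectation under $P_0$ satisfies*
$$\operatorname{ave}_eP_e(e\in\hat E)\le\mathrm{FPR}(I_p)+o(1).$$

When $k\to\infty$ we have $m_*\sim m_0$. The worst-case performance therefore passes directly from guessing to any prescribed polynomial error rates. For fixed $k$, the number of rounds can affect the constant.

**Theorem 3** (One round). *Assume (2) and (3). Let $k$ be fixed, $B=p^{2-\beta+o(1)}$, and $\delta/\sigma\to\mu\in(0,\infty)$. For $0\le j\le k$ put*
$$
g_j=j\,(\mu-\beta^{1/2})_+^2+\{(k-j)^{1/2}\mu-u^{1/2}\}_+^2 .
$$
*If $\min_jg_j>v$, then Algorithm 3 with suitable $\lambda$ and $u'$ succeeds with budget $B$ for all large $p$. If $\min_jg_j<v$, then for all large $p$ no one-round protocol does.*

**Remark 2.** The conditions allow $p\gg n$. For example, take $k$ and $\kappa$ bounded, $\delta=(\log p)^{-2}$ and $B=p\log^2p$, so that $km_*$ is of order $\log^5p$. They also allow polynomially large $k$ and $\kappa$. If $kp\kappa\log p=o(B)$, the omissions in Algorithm 1 are unnecessary and it runs in one round.

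**Remark 3.** The lower bounds use only well-conditioned matrices, so the theorems also hold on the subclass with eigenvalues in $[p^{-1},p]$. On that subclass, $O(\log p)$ bits per entry reproduce the law of the data to any prescribed polynomial accuracy in total variation: round each entry and redraw it uniformly in its cell. Thus $O(p\delta^{-2}\log^2p)$ bits allow an undivided analysis, however small $m$ is. On this subclass, the second condition in (3) is therefore best possible up to a factor $\log^3p$.

**Remark 4.** The condition $\kappa\delta\to0$ makes the bias of the initial estimator negligible. We do not determine the threshold for larger degrees. We also make no claim about running time, since the initial estimator searches over subsets.

## 3 Applications

### 3.1 Splitting without loss

**Corollary 1.** *Under (2), the smallest sample size at which an estimator with access to all the data attains the two error rates on $\mathcal U(\kappa,\delta)$ is asymptotic to*
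$$n_*=2(u^{1/2}+v^{1/2})^2\delta^{-2}\log p .$$
*If (3) also holds and $B=p^{2-\beta+o(1)}$, then $km_*/n_*\to1$ if and only if $k\le u/\beta$ for all large $p$.*

Consider summaries that are sparse graphs, so that $\beta=1$, and take $u=2$ and $v=1$. An undivided analysis needs $n\delta^2/\log p$ to exceed $2(1+\sqrt2)^2\approx11.66$. Two subsamples and two rounds attain the same constant. With two subsamples and one round, the binding equation in Theorem 3 is $(\mu-1)^2+(\mu-\sqrt2)^2=1$, and the constant is $4\mu^2\approx14.19$. With three subsamples it is $2(1+\sqrt3)^2\approx14.93$, even with unlimited interaction.

### 3.2 Memory

A streaming algorithm reads the observations one at a time, retains at most $M$ bits between observations, and computes $\hat E$ from its final state.

**Corollary 2.** *For every $A\ge1$ there is a constant $C$ such that the following holds for all large $p$. Let $p^{-A}\le\delta\le1/2$ and $n\le\delta^{-2}\log^Ap$. If a streaming algorithm makes $r$ passes and has both error rates at most $1/4$ on $\mathcal U(1,\delta)$, then*
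$$rM\ge p\min(n,p)/\log^Cp .$$

Up to logarithms, an algorithm with few passes and nearly optimal sample size must use enough memory to hold either the data matrix or the sample covariance matrix. This is true even if the graph has only one edge. It extends the quadratic memory bound of Dagan & Shamir (2018) to $p\gg n$.

## 4 Proofs

We use three published inequalities.

* **Transport** (Talagrand, 1996). A law $\nu$ on $\mathbb R^N$ and the standard Gaussian law $\gamma$ have a coupling $(X,Y)$ with $\mathbb E|X-Y|^2\le2\,\mathrm{KL}(\nu\|\gamma)$. The coupling can be chosen measurably in $\nu$ (Villani, 2009, Corollary 5.22).
* **Matrix Chernoff** (Tropp, 2012). Let $W$ be a sum of independent positive semidefinite $m\times m$ matrices, each of operator norm at most $b$. Then $P(\|W\|>2\|\mathbb EW\|+bt)\le m\exp(-t)$.
* **Chi-squared tail** (Laurent & Massart, 2000). $P(\chi^2_m>2m+3t)\le\exp(-t)$.

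Let $S_m=\sum_{i=1}^m(\xi_i^2-\zeta_i^2)/2$ for independent standard normal $\xi_i,\zeta_i$. A rotation shows that $S_m$ has the law of $\chi_mZ$, where $Z$ is an independent standard normal variable. Its cumulant generating function at $\tau\in(0,1)$ is $-\frac m2\log(1-\tau^2)\le m\tau^2/\{2(1-\tau)\}$. The sub-gamma tail bound (Boucheron et al., 2013, Section 2.4) gives
$$
P\{S_m>(2ms)^{1/2}+s\}\le\exp(-s). \tag{4}
$$

### 4.1 The information inequality

On one subsample with columns $x_1,\dots,x_p$, the likelihood ratio of $P_{\{i,j\}}$ to $P_0$ is $L(x_i,x_j)$, where
$$
L(x,z)=(1-\delta^2)^{-m/2}\exp\left\{\frac{2\delta\langle x,z\rangle-\delta^2|x|^2-\delta^2|z|^2}{2(1-\delta^2)}\right\}.
$$
Under $P_{\{i,j\}}$, the vectors $(x_i\pm x_j)/\sqrt2$ are independent with covariances $(1\pm\delta)I_m$. Hence $\log L$ has the law of $-\frac m2\log(1-\delta^2)+\delta S_m$. With the notation of Theorem 1, (4) gives
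$$
\mathbb E_0(L-\Lambda)_+\le P_{\{i,j\}}(L>\Lambda)\le\exp(-s). \tag{5}
$$

The main step concerns a single subsample. Write $\mathcal I$ for mutual information, and put
$$\Delta=(1+w)\delta^2/p+wt\Lambda/p^2 .$$

**Lemma 1.** *Let $X$ be an $m\times p$ standard Gaussian matrix, and let $\Pi$ be any discrete random variable on the same probability space. For $e=\{i,j\}$ put $r_e=\mathbb E\{L(x_i,x_j)\mid\Pi\}$. Then*
$$
\operatorname{ave}_e\mathbb E(r_e^{1/2}-1)^2\le12\exp(-s)+360\,\Delta\,\mathcal I(X;\Pi).
$$

*Proof.* Divide the variables into sets $H$ and $J$ of sizes $\lfloor p/2\rfloor$ and $\lceil p/2\rceil$. It suffices to prove the bound for the average over $H\times J$, since we can then average over all such divisions. Let $\mathcal F$ be generated by $\Pi$ and the columns $X_H$.

*Coupling.* The conditional law of $X_J$ given $\mathcal F$ has expected relative entropy $\mathcal I(X_J;\Pi\mid X_H)\le\mathcal I(X;\Pi)$ from the standard Gaussian law. Apply the transport inequality conditionally on $\mathcal F$. This gives standard Gaussian columns $(y_j)_{j\in J}$, independent of $\mathcal F$, such that
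$$
\sum_{j\in J}\mathbb E|x_j-y_j|^2\le2\,\mathcal I(X;\Pi). \tag{6}
$$
In particular, $(X_H,y_j)$ and $(X_H,x_j)$ have the same law.

*Truncation.* For $i\in H$ let $\ell_i(z)=\min\{L(x_i,z),\Lambda\}$. For $j\in J$ put
$$
a_1=\mathbb E\{L(x_i,x_j)\mid\mathcal F\},\quad
a_2=\mathbb E\{\ell_i(x_j)\mid\mathcal F\},\quad
a_3=\mathbb E\{\ell_i(y_j)\mid\mathcal F\}.
$$
We have $a_2\le a_1$ and $a_3\le\mathbb E\{L(x_i,y_j)\mid\mathcal F\}=1$. Therefore
$$
(a_1^{1/2}-1)^2\le3\{(a_1-a_2)+(a_2^{1/2}-a_3^{1/2})^2+(1-a_3)\}.
$$
By (5), the first and third terms in braces each have mean at most $\exp(-s)$. Bound the second by the triangle inequality in conditional $L^2$. Since $a\mapsto(a^{1/2}-1)^2$ is convex and $r_{\{i,j\}}=\mathbb E(a_1\mid\Pi)$, we obtain
$$
\mathbb E(r_{\{i,j\}}^{1/2}-1)^2\le6\exp(-s)+3\,\mathbb E\{\ell_i(x_j)^{1/2}-\ell_i(y_j)^{1/2}\}^2. \tag{7}
$$

*A matrix bound.* Put $R=3(m+t)$, and define
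$$
W(z)=\sum_{i\in H}\ell_i(z)\,(x_ix_i^{\mathsf T}+\delta^2RI_m),\qquad
D=2|H|(1+2\delta^2R)+2\Lambda Rt .
$$
Call $z$ *good* if $|z|^2\le R$ and $\|W(z)\|\le D$.

Fix $z$ with $|z|^2\le R$. The measure $L(x,z)\gamma(dx)$ is the law $N\{\delta z,(1-\delta^2)I_m\}$. Hence each summand of $W(z)$ has expectation at most
$$(1-\delta^2)I_m+\delta^2zz^{\mathsf T}+\delta^2RI_m\preceq(1+2\delta^2R)I_m .$$
After multiplication by the indicator of $|x_i|^2\le R$, the summands are independent and have norm at most $2\Lambda R$. Apply the matrix Chernoff bound to these truncated summands, and the chi-squared bound to $z$ and each $x_i$. It follows that a standard Gaussian $z$ independent of $X_H$ fails to be good with probability at most
$$
(1+|H|+m)\exp(-t)\le(p+m)\exp(-t)=\exp(-s)/\Lambda. \tag{8}
$$
This applies to both $x_j$ and $y_j$.

*Comparison of good points.* We have
$$
\log L(x_i,z)-\log L(x_i,z')=\frac{\delta}{1-\delta^2}\Big\langle x_i-\frac\delta2(z+z'),\,z-z'\Big\rangle .
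$$
If $z$ and $z'$ are good, then, because $\delta\le1/2$, the square of this difference is at most
$$4\delta^2(z-z')^{\mathsf T}(x_ix_i^{\mathsf T}+\delta^2RI_m)(z-z').$$
Truncation at $\Lambda$ does not increase the absolute difference of logarithms. Also $(a^{1/2}-b^{1/2})^2\le\frac14(a+b)(\log a-\log b)^2$ for $a,b>0$. Hence
$$
\sum_{i\in H}\{\ell_i(z)^{1/2}-\ell_i(z')^{1/2}\}^2
\le\delta^2(z-z')^{\mathsf T}\{W(z)+W(z')\}(z-z')\le2\delta^2D|z-z'|^2. \tag{9}
$$

*Conclusion.* If $x_j$ or $y_j$ is not good, the squared difference in (7) is still at most $\Lambda$. Combining (6)–(9), the average of the left side of (7) over $H\times J$ is at most
$$
12\exp(-s)+\frac{12\delta^2D}{|H||J|}\,\mathcal I(X;\Pi).
$$
Finally, $|J|\ge p/2$, $|H||J|\ge p^2/5$ and $\delta^2R=3w$, so
$$
\frac{\delta^2D}{|H||J|}\le\frac{4\delta^2(1+6w)}p+\frac{30wt\Lambda}{p^2}\le30\Delta. \qquad\square
$$

The next lemma is the cut-and-paste inequality of Jayram (2009), used for estimation problems by Braverman et al. (2016). We include its short proof.

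**Lemma 2.** *Let $r_1,\dots,r_k\ge0$ be random variables such that $r_T=\prod_{l\in T}r_l$ has mean one for every set $T$. Put $h(T)=\mathbb E(r_T^{1/2}-1)^2$. Then $h(\{1,\dots,k\})\le4\sum_lh(\{l\})$.*

*Proof.* By adding variables equal to one, assume that $k$ is a power of two. For disjoint $T$ and $T'$,
$$h(T\cup T')=2-2\mathbb E(r_Tr_{T'})^{1/2}=\mathbb E(r_T^{1/2}-r_{T'}^{1/2})^2 .$$
Any $f_1,\dots,f_N\in L^2$ satisfy $\sum_{i<j}\mathbb E(f_i-f_j)^2\le N\sum_i\mathbb E(f_i-1)^2$. Thus every partition $T_1,\dots,T_N$ satisfies
$$\sum_{i<j}h(T_i\cup T_j)\le N\sum_ih(T_i).$$
For even $N$, a uniformly random perfect matching contains each pair with probability $1/(N-1)$. The blocks can therefore be merged in pairs while multiplying $\sum_ih(T_i)$ by at most $N/(N-1)$. Start from singletons and repeat. The total factor is at most $\prod_{i\ge1}(1-2^{-i})^{-1}<4$. $\square$

*Proof of Theorem 1.* The right side of (1) is affine in $B$. By conditioning on the seed and applying Jensen's inequality, we may assume there is no public randomness.

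Given the data, the probability of a particular board is a product of $k$ factors, the $l$th depending only on $X^{(l)}$. The subsamples are therefore conditionally independent given $\Pi$ under $P_0$.

Let $r_{l,e}$ be the conditional expectation, given $\Pi$ and under $P_0$, of the likelihood ratio for $e$ on subsample $l$. By conditional independence, every product of the $r_{l,e}$ over a set of machines has mean one. The full product $r$ is the density of $\Pi$ under $P_e$ with respect to its law under $P_0$. The Cauchy–Schwarz inequality and Lemma 2 give
$$
\mathrm{TV}_e^2\le\mathbb E_0(r^{1/2}-1)^2\le4\sum_l\mathbb E_0(r_{l,e}^{1/2}-1)^2 .
$$
The subsamples are independent and the possible final boards form a prefix-free code. Hence
$$\sum_l\mathcal I(X^{(l)};\Pi)\le\mathcal I(X^{(1)},\dots,X^{(k)};\Pi)\le B\log2 .$$
Lemma 1 now gives $\operatorname{ave}_e\mathrm{TV}_e^2\le48\varepsilon+1440(\log2)\Delta B$, which implies (1). $\square$

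### 4.2 The initial estimator

**Lemma 3.** *Suppose that $\kappa\sigma\to0$, and fix $\lambda,C>0$. Put $Z_l=(\hat\rho^{(l)}_e-\rho_e)/\sigma$. The following bounds hold uniformly over pairs $e$ and positive definite $\Omega$ of degree at most $\kappa$.*

*(a) For fixed $j$, $P(Z_1^2+\dots+Z_j^2\ge\lambda^2)\le p^{-\lambda^2+o(1)}$.*

*(b) If $|\rho_e|\le C\sigma$, then $P(Z_1\ge\lambda)$ and $P(Z_1\le-\lambda)$ are both at least $p^{-\lambda^2-o(1)}$.*

*Proof.* Work with one subsample, relabel so that $e=\{1,2\}$, and write $\rho=\rho_e$. Conditionally on the other columns, $x_1$ and $x_2$ have means in the span of at most $2\kappa$ of those columns. The error vectors $\epsilon_1,\epsilon_2$ are independent of the other columns, and their rows are independent Gaussian pairs with correlation $\rho$. The estimator is scale invariant, so we may take the error variances to be one.

Let $Q$ be the largest squared length of the projection of $\epsilon_1$ or $\epsilon_2$ onto the span of at most $4\kappa$ other columns. For any fixed $A$, the chi-squared bound and a union bound give $Q=O(\kappa\log p)$ outside an event of probability $O(p^{-A})$.

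Write the fitted residuals as $\epsilon_i-f_i$, where $f_i$ lies in such a span. Optimality of the fit gives $|f_i|^2\le2\langle\epsilon_i,f_i\rangle$, so $|f_i|\le2Q^{1/2}$. Consequently, for $i,i'\in\{1,2\}$,
$$|\langle\epsilon_i-f_i,\epsilon_{i'}-f_{i'}\rangle-\langle\epsilon_i,\epsilon_{i'}\rangle|\le8Q .$$

By Bernstein's inequality, each $\langle\epsilon_i,\epsilon_{i'}\rangle/m$ is within $O(\sigma)$ of its mean outside an event of probability $O(p^{-A})$. A Taylor expansion of the cosine, uniform in $\rho\in(-1,1)$, then gives
$$
\hat\rho_e-\rho=\frac1m\Big\{\langle\epsilon_1,\epsilon_2\rangle-\frac\rho2(|\epsilon_1|^2+|\epsilon_2|^2)\Big\}+O(\kappa\sigma^2).
$$
Rotating to $(\epsilon_1\pm\epsilon_2)/\sqrt2$ shows that the expression in braces has the law of $(1-\rho^2)S_m$. The remainder is $o(\sigma)$.

Take $A>\lambda^2$. For $j=1$, part (a) follows from (4) and symmetry. Part (b) follows from the representation $\chi_mZ$ of $S_m$, the limit $P(\chi_m^2\ge m)\to1/2$, and the Gaussian tail estimate.

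For general $j$, fix $c>0$. If $\sum_lZ_l^2\ge\lambda^2$, there are multiples $c_l\in[0,\lambda^2]$ of $c$ with $Z_l^2\ge c_l$ and $\sum_lc_l\ge\lambda^2-jc$. There are finitely many such choices. Apply independence to each, and then let $c\to0$. $\square$

### 4.3 The thresholds

*Reductions.* Machines may ignore observations. In Theorem 2 we may therefore take $m$ to be the integer nearest the stated boundary on the relevant side. It also suffices to argue along subsequences. We may thus assume that
$$
B=p^{2-\beta+o(1)},\qquad k=p^{a+o(1)},\qquad \delta/\sigma\to\mu\in(0,\infty),
$$
where $\beta>0$ and $a\ge0$, and that $k$ is either fixed or tends to infinity. Then $\kappa\sigma\to0$ and $\log m=O(\log p)$. The sizes $m_0$ and $m_*$ correspond to the following values of $\mu$:
$$
\mu_0=(\beta+a)^{1/2}-a^{1/2},\qquad
\mu_*=\begin{cases}\mu_0,&k\to\infty,\\ \max\{\beta^{1/2},(u/k)^{1/2}\}+(v/k)^{1/2},&k\text{ fixed.}\end{cases}
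$$

*Proof of the upper bounds in Theorems 2 and 3.* In each case we choose $\lambda^2>\beta+a$. By Lemma 3(a), a machine flags a given non-edge with probability $q$, where $kq\le p^{-\beta-c}$ for some $c>0$ and all large $p$.

A list costs one bit plus $O(\log p)$ bits per entry, including any values. In every algorithm, each true edge is listed a bounded number of times. The expected cost is therefore
$$O\{k+(p\kappa+p^{2-\beta-c})\log p\}=o(B).$$
Rounding errors are $o(\sigma)$. It remains to bound the error probability of each pair.

*Algorithm 1.* Let $k\to\infty$ and $\mu>\mu_0$. Choose $(\beta+a)^{1/2}<\lambda<\mu+a^{1/2}$ and $d=\lceil u/\beta\rceil$. A non-edge is selected with probability at most $(kq)^d\le p^{-u}$.

Suppose that each machine flags a given edge with probability $\pi$. Form $d$ disjoint groups of $\lfloor k/d\rfloor$ machines. The edge is missed only if some group never flags it, which has probability at most $d(1-\pi)^{\lfloor k/d\rfloor}$.

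If $a=0$, then $1-\pi\le p^{-(\mu-\lambda)^2+o(1)}$ by Lemma 3(a). If $a>0$, choose $(\lambda-\mu)_+<\lambda'<a^{1/2}$. Then $\pi\ge p^{-\lambda'^2-o(1)}$, by Lemma 3(a) when $|\rho_e|\ge2\lambda\sigma$ and by Lemma 3(b) otherwise. Thus $k\pi$ exceeds a positive power of $p$. In both cases the probability of missing the edge is smaller than every fixed negative power of $p$.

*Algorithm 2.* Let $k$ be fixed and $\mu>\mu_*$. Choose
$$\max\{\beta^{1/2},(u/k)^{1/2}\}<\lambda<\mu-(v/k)^{1/2}.$$
If a non-edge is selected, then $\sum_lZ_l^2\ge k\lambda^2-o(1)$. If the unrounded average for a pair has modulus at least $\lambda\sigma+1/m$, then some machine flags the pair and it is selected. Missing an edge therefore requires $\sum_lZ_l^2\ge k(\mu-\lambda)^2-o(1)$. Lemma 3(a) gives both rates.

*Algorithm 3.* Suppose that $\min_jg_j>v$. By continuity, there are $\lambda>\beta^{1/2}$ and $u'>u$ such that
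$$
g_j'=j(\mu-\lambda)_+^2+\{(k-j)^{1/2}\mu-u'^{1/2}\}_+^2>v\qquad(0\le j\le k).
$$
Selecting a non-edge requires $\sum_lZ_l^2\ge u'-o(1)$.

Suppose that an edge is missed and that exactly $j$ machines do not flag it. Each of these has $|Z_l|\ge(\mu-\lambda)_+-o(1)$. On the other machines, the vector $(\hat\rho_e^{(l)}/\sigma)$ has norm at most $u'^{1/2}+o(1)$, whereas the constant vector $(\rho_e/\sigma)$ has norm at least $(k-j)^{1/2}\mu-o(1)$. Thus $\sum_lZ_l^2\ge g_j'-o(1)$. Lemma 3(a) again gives both rates. $\square$

*Proof of the lower bounds in Theorems 2 and 3.* Fix $\theta\in(0,1]$. Apply Theorem 1 with correlation $\theta\delta$, with $\varepsilon=1/\log p$, and with at most $k$ machines. Then $t$ and $w$ are $O(\log p)$, and
$$\Lambda\le p^{\theta^2\mu^2+2\theta\mu a^{1/2}+o(1)} .$$
The second term of (1) tends to zero by (3). The third does so if $\theta^2\mu^2+2\theta\mu a^{1/2}<\beta$. Hence
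$$
\operatorname{ave}_e\mathrm{TV}_e\to0\quad\text{at correlation }\theta\delta,\quad\text{whenever }\theta\mu<\mu_0. \tag{10}
$$
Since $\operatorname{ave}_eP_0(e\in\hat E)=\mathrm{FPR}(I_p)$, the case $\theta=1$ proves Theorem 2(c). It also proves Theorem 2(b) when $k\to\infty$.

Now let $k$ be fixed, so that $\mu_0=\beta^{1/2}$. For $\vartheta\in[0,1]^k$, let $P_e^\vartheta$ give the pair $e$ correlation $\vartheta_l\delta$ on machine $l$. We first compare two such laws.

For one observation, the log likelihood ratio of correlation $\theta\delta$ to correlation $\theta'\delta$ has, under the former, the law of
$$
\tfrac12\sum_\pm\{(c_\pm-1)\xi_\pm^2-\log c_\pm\},\qquad c_\pm=\frac{1\pm\theta\delta}{1\pm\theta'\delta},
$$
with independent standard normal $\xi_\pm$. Its mean is $(\theta-\theta')^2\delta^2/2+O(\delta^3)$ and its variance is $O(\delta^2)$. By Chebyshev's inequality, under $P_e^\vartheta$ the log likelihood ratio of $P_e^\vartheta$ to $P_e^{\vartheta'}$ is $\{\mu^2|\vartheta-\vartheta'|^2+o_P(1)\}\log p$. Uniformly over pairs $e$ and events $G$, therefore,
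$$
P_e^\vartheta(G)\le p^{\mu^2|\vartheta-\vartheta'|^2+o(1)}P_e^{\vartheta'}(G)+o(1). \tag{11}
$$

Suppose that a protocol succeeds and that $g_j<v$. Assume either that the protocol has one round or that $j\in\{0,k\}$. By the definition of $g_j$, there are $\theta_1,\theta_2\in(0,1]$ with
$$
\theta_1\mu<\beta^{1/2},\qquad (k-j)\theta_2^2\mu^2<u,\qquad
\mu^2\{j(1-\theta_1)^2+(k-j)(1-\theta_2)^2\}<v .
$$
Let $\vartheta$ have its first $j$ coordinates equal to $\theta_1$ and the rest equal to $\theta_2$. Obtain $\vartheta'$ from $\vartheta$ by setting the first $j$ coordinates to zero. Comparing $P_e^{\vartheta'}$ with $P_0$ through (11), the false positive requirement gives
$$\operatorname{ave}_eP_e^{\vartheta'}(e\in\hat E)\to0 .$$

The average total variation distance between the transcripts under $P_e^\vartheta$ and $P_e^{\vartheta'}$ also tends to zero. This is trivial for $j=0$, and it is (10) for $j=k$. In a one-round protocol, given the seed, the last $k-j$ messages are independent of the first $j$ and have the same law in both models. So (10), applied to the first $j$ machines, covers the remaining cases.

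There are thus pairs $e$ with $P_e^\vartheta(e\notin\hat E)\to1$. The false negative requirement gives $P_e(e\notin\hat E)\le p^{-v}$. Comparing $P_e^\vartheta$ with $P_e$ through (11) now yields $P_e^\vartheta(e\notin\hat E)\to0$, a contradiction.

This proves the lower bound in Theorem 3. It also completes Theorem 2(b), because for fixed $k$ the inequality $\mu<\mu_*$ is equivalent to $\min(g_0,g_k)<v$. $\square$

### 4.4 The corollaries

*Proof of Corollary 1.* Take $k=1$ and impose no budget. If $\mu>u^{1/2}+v^{1/2}$, return the flagged pairs with $u^{1/2}<\lambda<\mu-v^{1/2}$. Lemma 3(a) gives both rates. If $\mu<u^{1/2}+v^{1/2}$, then $g_0<v$. The lower bound argument for $j=0$ does not use the budget, so it rules out every estimator.

For fixed $k$,
$$
\frac{km_*}{n_*}\to\left[\frac{\max\{(k\beta)^{1/2},u^{1/2}\}+v^{1/2}}{u^{1/2}+v^{1/2}}\right]^2,
$$
which equals one exactly when $k\beta\le u$. If $k\to\infty$, the ratio diverges. Passing to subsequences completes the proof. $\square$

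*Proof of Corollary 2.* Take $m=\lceil\delta^{-2}\rceil$ and $k=\lceil\log^Ap\rceil$, and ignore surplus observations. The machines can simulate the algorithm by writing its state after each block on each pass. This uses $B=krM$ bits. The two error bounds imply $\operatorname{ave}_e\mathrm{TV}_e\ge1/2$.

Apply Theorem 1 with $\varepsilon=10^{-4}$. Then $s=O(\log\log p)$, both $t$ and $w$ are $O(\log p)$, and $\Lambda$ is at most a power of $\log p$. Hence
$$krM\ge\min(p/\delta^2,p^2)/\log^{C'}p$$
for some $C'$ depending only on $A$. The result follows from the value of $k$ and the inequality $\delta^{-2}\ge n/\log^Ap$. $\square$
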